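# When Do Data from the True System Improve on a Similar System? Sharp Thresholds in Spectral Norm

Claude

*Autonomous unpublished manuscript*

**Abstract—** We study the identification of an $n$-dimensional linear system that lies within spectral distance $\epsilon$ of an auxiliary system. With unlimited auxiliary data, copying the auxiliary model gives error at most $\epsilon$. We show that, in high dimension, no estimator improves this guarantee by any fixed percentage until the data from the true system pass a threshold. For isotropic excitation and a natural unit of sample size, at least $4/3$ units are needed, while optimally tuned weighted least squares needs exactly $2$. For model differences that are scaled orthogonal matrices, we show that $4/3$ is sharp and find the asymptotic minimax error in closed form at every sample size, also for anisotropic excitation. For arbitrary model differences, a cubic estimator starts to improve strictly before weighted least squares does. A threshold of at least $3/4$ holds for all systems and all feedback experiments.

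**Index Terms—** System identification, transfer learning, minimax lower bounds, random matrices

## I. Introduction

Guarantees for system identification are usually stated in the spectral norm, since a robust controller must tolerate the model error in every direction. Such guarantees are available for a single trajectory [3] and for multiple trajectories [4], along with lower bounds that match them up to constants in many cases [3], [5].

Xin, Ye, Chiu and Sundaram [1], [2] considered a learner who also has data from a similar auxiliary system and combines the two data sets by weighted least squares. As the auxiliary data grow, their error bound tends to the spectral distance between the two systems [1, Prop. 1]. Their experiments show that an intermediate weight can do better than either data set alone. They ask for lower bounds and an optimal estimator, and suggest the case of a known auxiliary model.

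Existing lower bounds for transfer learning determine rates up to constants [6]–[8]. Here the rate $\min(\epsilon,\sqrt{n/N})$ for $N$ true samples is already attained by discarding one of the two data sets. A bound of that order therefore cannot tell us whether combining them helps, or how they should be combined. Exact constants are known for spectral-norm shrinkage of low-rank matrices [9] and for orthogonal synchronization in Frobenius norm [10]. Our problem involves both full rank and the spectral norm.

Let $\alpha$ be the number of true samples in units of $n\sigma^2/(\gamma\epsilon^2)$, where $\sigma^2$ is the noise variance and $\gamma$ is the regressor power per coordinate. We prove the following as $n\to\infty$.

- For every system and every experiment, the minimax error is $(1-o(1))\epsilon$ when $\alpha\le 3/4$.
- For open-loop isotropic excitation, this persists up to $\alpha=4/3$. For scaled orthogonal differences the threshold is exact, and we obtain the entire minimax error curve.
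- Weighted least squares with an oracle weight gains nothing until $\alpha=2$. It is not minimax optimal, even when all differences of norm at most $\epsilon$ are allowed.

The proofs identify the posterior distribution with the real version of a matrix model from lattice gauge theory. Its eigenvalue law for a scalar source is due to Gross and Witten [11] and Wadia [12]. Brézin and Gross [13] computed the free energy for a general source and found that the trace of the inverse source determines the phase. We need the extreme eigenvalues for a general source. We obtain them by showing that the loop equations, a standard tool [14], close when the spectral measure is weighted by the inverse source. This weight was suggested by the moment identity for Chandrasekhar's $H$-function [15]. To our knowledge, the thresholds and the minimax formula are new.

Sections II and III give the notation and the problem. Section IV states the results, Section V evaluates them on an example, and Section VI concludes. The proofs are in the appendix.

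## II. Mathematical Notation and Terminology

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, $'$ for the transpose, and $\mathrm O(n)$ for the orthogonal group. The normalized trace is $\tau=\frac1n\operatorname{tr}$. Convergence in distribution is written $\Rightarrow$, and "w.h.p." means with probability tending to one as $n\to\infty$. The letter $Z$ denotes a matrix with $n$ rows and independent $\mathcal N(0,1/n)$ entries. We define
$$\psi(s)=2\sqrt{s(1-s)}\ \text{ for } 0\le s\le \tfrac12,\qquad \psi(s)=1\ \text{ for } \tfrac12<s\le\infty .$$

## III. Problem Formulation and Algorithms

The true system is
$$\bar x_{t+1}=\bar A\bar x_t+\bar B\bar u_t+\bar w_t,$$
with $\bar x_t\in\mathbb R^n$, $\bar u_t\in\mathbb R^p$ and independent noise $\bar w_t\sim\mathcal N(0,\sigma^2I)$. Let $\Theta=[\bar A\ \ \bar B]$, and let $\hat\Theta=[\hat A\ \ \hat B]$ describe the auxiliary system. We give $\hat\Theta$ to the learner, so our lower bounds hold for any amount of auxiliary data. The unknown is $\Delta=\Theta-\hat\Theta$.

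Number the transitions in all rollouts of the true system by $k=1,\dots,N$. Let $z_k\in\mathbb R^{n+p}$ be the state-input pair, and let $y_k$ be the next state minus $\hat\Theta z_k$. Then
$$y_k=\Delta z_k+w_k .$$
An *experiment* is any rule, not depending on $\Delta$, that draws $z_k$ given the earlier pairs $(z_j,y_j)$. The noise $w_k$ is then drawn independently. This includes restarts and feedback.

We consider the classes
$$\mathcal B=\{\Delta:\|\Delta\|\le\epsilon\},\qquad \mathcal O_V=\{\epsilon OV':O\in\mathrm O(n)\},$$
where $V\in\mathbb R^{(n+p)\times n}$ has orthonormal columns. For instance, $V'=[I\ \ 0]$ means that only the state matrices differ. The sets $\mathcal O_V$ make up the extreme points of $\mathcal B$, and for $p=0$ there is only one such set.

The risk of an estimator $\tilde\Delta$ on a class $\mathcal C$ is
$$R(\tilde\Delta,\mathcal C)=\sup_{\Delta\in\mathcal C}\mathbb E\min\big(\|\tilde\Delta-\Delta\|/\epsilon,\,2\big),$$
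and $R^*(\mathcal C)$ is its infimum over all estimators. The truncation only strengthens the lower bounds. Copying the auxiliary model, that is, taking $\tilde\Delta=0$, shows that
$$R^*(\mathcal O_V)\le R^*(\mathcal B)\le1 .$$

We compare two algorithms. The first is the unregularized weighted least squares estimator of [1]. Let the auxiliary regressors have covariance $\Sigma$, and let their number tend to infinity while their total weight stays at $\kappa N$. The estimate of $\Delta$ becomes
$$\tilde\Delta_\kappa=\Big(\sum_k y_kz_k'\Big)\Big(\sum_k z_kz_k'+\kappa N\Sigma\Big)^{-1},\qquad \kappa\in[0,\infty].\tag{1}$$
The second is a multiple of the Procrustes solution $U$ [16], given by the polar decomposition
$$M=\frac{\epsilon}{\sigma^2}\sum_k y_kz_k'V=UP,\qquad U\in\mathrm O(n),\quad P\succeq0.\tag{2}$$

Our first theorem needs no further structure. The other two concern closely similar systems that are excited in the same way.

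**Assumption 1.** First, $N\to\infty$ with $n,p,V,\sigma$ fixed and $N\epsilon^2$ convergent. Under every sequence $\Delta\in\mathcal B$,
$$\tfrac1N\textstyle\sum_k z_kz_k'\to\Sigma,\qquad \tfrac1N\max_k\|z_k\|^2\to0$$
in probability. Put $\Gamma=\lim N\epsilon^2\Sigma/(n\sigma^2)$. Second, $n\to\infty$ with $p\le Kn$ and $K^{-1}I\preceq\Gamma\preceq KI$ for a constant $K$, and
$$\tau\big((V'\Gamma V)^{-1}\big)\to\beta .$$

Limits under Assumption 1 are taken in this order. The first part holds for Gaussian initial states and white Gaussian inputs, either with one long rollout and strictly stable $\hat A$, or with many rollouts of fixed length and arbitrary $\hat A$. We call the excitation *isotropic* if $\Gamma=\alpha I$, in which case $\beta=1/\alpha$.

## IV. Analysis of the System Identification Error

### A. A Lower Bound for Arbitrary Experiments

**Theorem 1.** *Fix $\alpha>0$ and let $n\to\infty$. The experiment and $p,N,\epsilon,\sigma,\hat\Theta,V$ may depend on $n$ arbitrarily. Suppose that*
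$$\sum_k\|V'z_k\|^2\le\alpha\,n^2\sigma^2/\epsilon^2\tag{3}$$
*w.h.p., uniformly over $\Delta\in\mathcal O_V$. Then*
$$\liminf_{n\to\infty} R^*(\mathcal O_V)\ge\psi\Big(\frac{2}{4\alpha+1}\Big).$$
*In particular, $R^*(\mathcal B)\to1$ if $\alpha\le3/4$.*

**Remark 1. Interpretation of Theorem 1.** Condition (3) limits only the total energy of the regressors. The system may be unstable, and the inputs may be designed adaptively. For $\alpha\le3/4$, the limiting bound $\epsilon$ of [1, Prop. 1] is optimal in the worst case, including its constant.

### B. The Exact Minimax Error

**Theorem 2.** *Under Assumption 1,*
$$R^*(\mathcal O_V)\to\begin{cases}2\sqrt{\sqrt{1-\beta}-(1-\beta)}, & \beta<3/4,\\[2pt] 1, & \beta\ge3/4.\end{cases}$$
*For $\beta<3/4$ the limit is less than one and is attained by*
$$\tilde\Delta=\epsilon\,\big(2\sqrt{1-\beta}-1\big)\,UV'.\tag{4}$$
*For $\beta\ge3/4$ we also have $R^*(\mathcal B)\to1$.*

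**Remark 2. Interpretation of Theorem 2.** In the original variables, the true data reduce the worst-case error on $\mathcal O_V$ exactly when
$$N>\frac43\cdot\frac{\sigma^2\operatorname{tr}\big((V'\Sigma V)^{-1}\big)}{\epsilon^2}.$$
The dynamics enter only through this trace. The strongest conclusion for $\mathcal B$ comes from letting $V$ span the $n$ least excited directions.

The threshold has a geometric explanation. The matrices $O$ and $UO'U$ always have the same likelihood. We show that, for $\beta<1$, the largest rotation angle $\theta$ of $O'U$ satisfies
$$\cos\theta\to2\sqrt{1-\beta}-1 .$$
For $\theta\le\pi/2$ the two equally likely matrices are at distance $2\sin\theta$. At $\beta=3/4$ this reaches the diameter of $\mathrm O(n)$.

### C. The Threshold of Weighted Least Squares

**Theorem 3.** *Let Assumption 1 hold.*

*(a) If $\beta\ge1/2$, then $\liminf R(\tilde\Delta_\kappa,\mathcal O_V)\ge1$, even if $\kappa$ is chosen using both the data and $\Delta$.*

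*(b) For isotropic excitation with $\alpha>2$, some fixed $\kappa$ gives $\limsup R(\tilde\Delta_\kappa,\mathcal B)<1$.*

*(c) There are $\alpha_0<2$ and $a,b>0$, depending only on $K$, such that for isotropic excitation with $\alpha\in[\alpha_0,2]$ the estimator*
$$\tilde\Delta=a\big(\tilde\Delta_0-b\,\epsilon^{-2}\tilde\Delta_0\tilde\Delta_0'\tilde\Delta_0\big)$$
*satisfies $\limsup R(\tilde\Delta,\mathcal B)<1$.*

**Remark 3. Interpretation of Theorem 3.** On $\mathcal O_V$, weighted least squares needs at least 50% more true samples than (4) before it gains anything. Part (a) covers every method of selecting the weight, including cross-validation. Part (c) shows that a gap remains when nothing is known about $\Delta$ beyond its norm.

## V. Numerical Example

Take one long rollout with $p=0$ and $\hat A=\frac12I$. Then $\Sigma=\frac43\sigma^2I$ and $\alpha=4N\epsilon^2/(3n)$. No estimator gains before $N=n/\epsilon^2$, and weighted least squares (WLS) does not gain before $N=1.5\,n/\epsilon^2$. The table evaluates the limiting formulas; it does not report simulations.

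| $\alpha$ | $3/4$ | $1$ | $4/3$ | $3/2$ | $2$ | $4$ |
|---|---|---|---|---|---|---|
| Lower bound of Theorem 1 | 1 | 0.980 | 0.930 | 0.904 | 0.831 | 0.644 |
| Minimax risk on $\mathcal O_V$ | 1 | 1 | 1 | 0.988 | 0.910 | 0.681 |
| Best WLS risk | 1 | 1 | 1 | 1 | 1 | $<1$ |
| Relative Frobenius error of WLS | 0.756 | 0.707 | 0.655 | 0.632 | 0.577 | 0.447 |

The last row is $(1+\alpha)^{-1/2}$, which follows from (10) below with $\kappa=1/\alpha$ and $\Delta\in\mathcal O_V$. At $\alpha=4/3$, the true data remove more than half of the squared Frobenius error and none of the worst-case spectral error.

## VI. Conclusion

A similar system gives a spectral-norm guarantee that true data cannot improve until they pass a threshold. We found the threshold and the minimax error exactly for scaled orthogonal differences, and showed that weighted least squares has a strictly larger threshold.

Three questions remain open. On the whole ball $\mathcal B$, we have only placed the isotropic threshold in $[4/3,2)$. For feedback experiments on $\mathcal O_V$, the threshold lies between $3/4$ and $4/3$. Finally, our upper bounds assume a known auxiliary model and the order of limits in Assumption 1, and finite sample versions would be useful.

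## Appendix

### A. Intermediate Results

For $P\succeq0$, let $\mathcal L_P$ be the law on $\mathrm O(n)$ with density proportional to $\exp\operatorname{tr}(PQ)$ with respect to Haar measure. For $Q\in\mathrm O(n)$ put
$$H=\tfrac14(2I-Q-Q').$$
An eigenvalue $e^{i\theta}$ of $Q$ gives the eigenvalue $x=\sin^2(\theta/2)$ of $H$. Hence
$$\tfrac12\|Q-Q'\|=\max_{x\in\operatorname{spec}H}2\sqrt{x(1-x)}.\tag{5}$$

**Lemma 1.** *In any experiment, let $\Delta=\epsilon OV'$ with $O$ Haar distributed, and put $Q=O'U$. Given the data, $Q\sim\mathcal L_P$. Moreover, $R^*(\mathcal O_V)\ge\frac12\mathbb E\|Q-Q'\|$.*

*Proof.* The rule generating $z_k$ does not involve $O$, and neither does $\|OV'z_k\|$. The likelihood is therefore proportional to $\exp\operatorname{tr}(O'M)=\exp\operatorname{tr}(PQ)$.

For an estimator $\tilde\Delta$, put $T=(\tilde\Delta V/\epsilon)'U$. Then $\|\tilde\Delta-\Delta\|/\epsilon\ge\|T-Q\|$. Since $\|Q-Q'\|\le2$, the triangle inequality gives
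$$\min(\|T-Q\|,2)+\min(\|T-Q'\|,2)\ge\|Q-Q'\|.$$
The law $\mathcal L_P$ is invariant under transposition, so the two terms on the left have the same conditional mean. ∎

For a measure $\mu$ on $[0,1]$, write
$$J_G(\mu)=\iint\frac{G(x_1)-G(x_2)}{x_1-x_2}\,d\mu(x_1)\,d\mu(x_2),$$
with the derivative of $G$ on the diagonal.

**Lemma 2.** *Let $Q\sim\mathcal L_P$ and fix $W\succeq0$. Define $\mu$ by $\int\phi\,d\mu=\operatorname{tr}(W\phi(H))$. For a polynomial $G(x)=x(1-x)h(x)$, put*
$$f(Q)=\tfrac18(Q-Q')h(H),\qquad F=Wf(Q)W .$$
*Then $f(Q)Q$ has symmetric part $-G(H)$, and for every smooth $\Phi$,*
$$\mathbb E\Big[\Phi(Q)\Big(\tfrac18J_G(\mu)+\operatorname{tr}(PFQ)+r\Big)\Big]=-\mathbb E\Big[\tfrac{d}{dt}\Phi(e^{tF}Q)\big|_{t=0}\Big],\tag{6}$$
*where $|r|\le C_G\operatorname{tr}W^2$.*

*Proof.* The first claim follows from $(Q-Q')^2=-16H(I-H)$.

Let $E_{ab}=e_ae_b'-e_be_a'$, and let $\partial_{ab}$ be the derivative along $t\mapsto e^{tE_{ab}}Q$. Since $F$ is antisymmetric, $F=\sum_{a<b}F_{ab}E_{ab}$. The function $\sum_{a<b}\partial_{ab}(F_{ab}\Phi e^{\operatorname{tr}PQ})$ has Haar integral zero. It thus suffices to show that $\sum_{a<b}\partial_{ab}F_{ab}=\frac18J_G(\mu)+r$.

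As $f$ is a Laurent polynomial in $Q$, we have $\partial_{ab}f(Q)=\sum_{j,l}c_{jl}Q^jE_{ab}Q^l$, where
$$\sum_{j,l}c_{jl}\zeta_1^j\zeta_2^l=\zeta_2\,\frac{f(\zeta_1)-f(\zeta_2)}{\zeta_1-\zeta_2}.$$
The identity $\sum_{a<b}\operatorname{tr}(E_{ab}'AE_{ab}B)=\operatorname{tr}A\operatorname{tr}B-\operatorname{tr}(AB')$ gives
$$\sum_{a<b}\partial_{ab}F_{ab}=\tfrac12\sum_{j,l}c_{jl}\big[\operatorname{tr}(WQ^j)\operatorname{tr}(WQ^l)-\operatorname{tr}(WQ^jWQ^{-l})\big].$$
The last trace is at most $\operatorname{tr}W^2$ in absolute value, and these terms form $r$.

The remaining terms are half the double integral of the above kernel against the $W$-weighted spectral measure of $Q$. Write $f(e^{i\theta})=i\varphi(\theta)$, so that $\varphi$ is odd and $\varphi(\theta)\sin\theta=G(x)$. Symmetrizing in the two variables turns the kernel into
$$\tfrac12\big(\varphi(\theta_1)-\varphi(\theta_2)\big)\cot\tfrac{\theta_1-\theta_2}2 .$$
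The measure is even in $\theta$, because $\operatorname{tr}(WQ^j)=\operatorname{tr}(WQ^{-j})$. Average over $\theta_2\mapsto-\theta_2$ and use $\sin\frac{\theta_1-\theta_2}2\sin\frac{\theta_1+\theta_2}2=x_1-x_2$. The kernel becomes $\frac14(G(x_1)-G(x_2))/(x_1-x_2)$, as required. ∎

**Lemma 3.** *Let $P=P_n\succeq0$ be deterministic, and suppose that the empirical spectral distribution of $P/n$ converges weakly to a probability measure $\nu$ on $[0,\infty)$. Put $s=\frac12\int t^{-1}d\nu(t)\in(0,\infty]$, and let $Q\sim\mathcal L_P$.*

*(a) Every open interval that meets $[0,\min(s,1)]$ contains an eigenvalue of $H$ w.h.p.*

*(b) For each $\eta>0$, the fraction of eigenvalues of $H$ above $s+\eta$ tends to zero in probability.*

*(c) If $P\succeq cnI$ for a constant $c>0$, then $\operatorname{tr}(P^{-1}Q)$ converges in probability to $2s-s^2$ when $s\le1$, and to $1$ when $s>1$.*

*Proof. Step 1: choice of the weight.* Let $W=\min(P^{-1},L/n)$, defined eigenvalue by eigenvalue, and let $k_n$ count the eigenvalues of $P$ below $n/L$. For fixed $L$,
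$$\operatorname{tr}W\to\int\min(1/t,L)\,d\nu,\qquad \limsup_n\frac{Lk_n}{n}\le\int_{[0,1/L]}t^{-1}d\nu .$$
We may therefore let $L=L_n\to\infty$ so slowly that $\|W\|\to0$, $\operatorname{tr}W\to2s$, and, if $s<\infty$, $k_n\|W\|\to0$.

*Step 2: a closed equation.* Put $\bar\mu=\mu/\operatorname{tr}W$ and $\lambda=2/s$. The matrix $I-PW$ has norm at most one and rank at most $k_n$. If $s<\infty$, it follows that
$$\operatorname{tr}(PFQ)=\operatorname{tr}(f(Q)WQ)+O(k_n\|W\|)=-\int G\,d\mu+o(1).$$
If $s=\infty$, then $\|PW\|\le1$ gives $\operatorname{tr}(PFQ)=O(\operatorname{tr}W)$.

Apply (6) with $\Phi=J_G(\bar\mu)-2\lambda\int G\,d\bar\mu$ and divide by $(\operatorname{tr}W)^2$. In both cases the factor multiplying $\Phi$ becomes $\Phi/8+o(1)$, uniformly in $Q$. The function $\Phi$ is bounded and Lipschitz in the spectral norm, uniformly in $n$, and $\|F\|\to0$. Hence $\mathbb E\Phi^2\to0$.

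The space of probability measures on $[0,1]$ is compact, and every subsequential limit in law of $\bar\mu$ is concentrated on solutions $\mu_*$ of
$$J_G(\mu_*)=2\lambda\int G\,d\mu_*\quad\text{for all polynomials with } G(0)=G(1)=0.\tag{7}$$

*Step 3: solution of (7).* For $t>1$, a power series expansion extends (7) to
$$G(x)=\frac{x(1-x)}{t-x}=\frac{t(1-t)}{t-x}+x+t-1 .$$
Put $g(t)=\int(t-x)^{-1}d\mu_*$ and $d=1-2\lambda\int x\,d\mu_*$. Then (7) reads
$$t(t-1)\big(g(t)-\lambda\big)^2=\lambda(t-1)(\lambda t-2)+d .$$
Letting $t\downarrow1$ shows that $d\ge0$.

If $d=0$, then $\lambda>0$ and $(g-\lambda)^2=\lambda^2(1-s/t)$ for all $t>1$. This forces $s\le1$ and $g=\lambda(1-\sqrt{1-s/t})$. Thus $\mu_*$ has density $\frac{2}{\pi s}\sqrt{(s-x)/x}$ on $(0,s)$ and mean $s/4$.

If $d>0$ and $\lambda>0$, then $g$ decreases from $+\infty$ to $0$, so $g(t_0)=\lambda$ for some $t_0>1$. The quadratic on the right then has a double root at $t_0$. This forces $t_0=(1+s)/2$, hence $s>1$, and $g=\lambda+\lambda(t_0-t)/\sqrt{t(t-1)}$. Thus $\mu_*$ has density
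$$\frac{1+(1-2x)/s}{\pi\sqrt{x(1-x)}}\quad\text{on }(0,1).$$
If $\lambda=0$, then $g=1/\sqrt{t(t-1)}$, which gives the same density with $s=\infty$.

So $s$ determines $\mu_*$, and $\bar\mu\to\mu_*$ in probability.

*Step 4: conclusions.* Part (a) holds because $\bar\mu$ is carried by the spectrum of $H$.

For (b), assume $s<1$ and let $\Pi$ project onto the eigenvalues of $H$ above $s+\eta$. Then $\operatorname{tr}(W\Pi)\to0$ in probability. For fixed $C$ and large $n$,
$$\operatorname{rank}\Pi\le Cn\operatorname{tr}(W\Pi)+\#\{\text{eigenvalues of }P\text{ above }Cn\}.$$
Divide by $n$, let $n\to\infty$, and then let $C\to\infty$.

In (c), $W=P^{-1}$ for large $n$. Hence $\operatorname{tr}(P^{-1}Q)\to2s\int(1-2x)\,d\mu_*$, which has the stated values. ∎

**Lemma 4.** *Let $D=D_n\succ0$ satisfy $K^{-1}I\preceq D^2\preceq KI$ and $\beta_n=\tau(D^{-2})\to\beta<1$. Let $n(D+Z)D=QP$ be the polar decomposition. Then the spectrum of $H$ converges in probability, in Hausdorff distance, to $[0,1-\sqrt{1-\beta}]$.*

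*Proof.* By passing to subsequences, assume that the spectral distribution of $D$ converges. The density of $M_0=n(D+Z)D$ is proportional to
$$\exp\big(\operatorname{tr}M_0-\tfrac1{2n}\operatorname{tr}(M_0'M_0D^{-2})\big).$$
Lebesgue measure is invariant under left multiplication by $\mathrm O(n)$, so $Q\sim\mathcal L_P$ given $P$.

Let $c$ be the circular element of Lemma 5. By Lemmas 5 and 6, there is a fixed $k$ such that $\|(cD^{-1})^k\|\le\frac14$ for large $n$ and $\|(ZD^{-1})^k\|\le\frac12$ w.h.p. Therefore
$$nM_0^{-1}=D^{-2}\sum_{j\ge0}(-ZD^{-1})^j$$
converges at a uniform geometric rate. In particular, the singular values of $M_0/n$ lie w.h.p. in a fixed compact subset of $(0,\infty)$. The same holds for $(D+c)D$.

Each term with $j\ge1$ has normalized trace tending to zero, by Lemma 5 and the rotation invariance of $c$. Consequently,
$$\operatorname{tr}(P^{-1}Q)=\operatorname{tr}M_0^{-1}\to\beta .$$
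By Lemma 5, the spectral distribution of $P/n$ has a deterministic limit. Apply Lemma 3 conditionally on $P$, along an almost surely convergent subsequence. As $\beta<1$, part (c) forces $2s-s^2=\beta$ with $s<1$. Thus parts (a) and (b) hold with $s=1-\sqrt{1-\beta}$.

It remains to exclude outlying eigenvalues. Let $u_n$ be the unitary polar factor of $(D_n+c)D_n$, and put $h_n=\frac14(2-u_n-u_n^*)$. The singular value bounds allow us to approximate $Q$ and $u_n$ in norm by the same polynomial, uniformly in $n$.

Fix a large $n$ and apply the preceding argument to $D_n\otimes I_m$ with $m\to\infty$. By Lemma 5, the spectral distribution of the resulting $H$ converges to that of $h_n$. By Lemma 3(b), this limit is supported in $[0,1-\sqrt{1-\beta_n}]$. The trace is faithful, so $\|h_n\|\le1-\sqrt{1-\beta_n}$.

Returning to the original sequence, the norm bound in Lemma 5 gives $\|H\|\le\|h_n\|+o(1)\le s+o(1)$ w.h.p. ∎

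### B. Proof of Theorem 1

Use the prior of Lemma 1. Then $QP=O'M=S+\Xi$, where
$$S=\frac{\epsilon^2}{\sigma^2}\sum_kV'z_kz_k'V,\qquad \Xi=\frac{\epsilon}{\sigma^2}\sum_kO'w_kz_k'V .$$
Let $\mathcal E$ be the event (3). It is determined by the data, and $\operatorname{tr}S\le\alpha n^2$ on $\mathcal E$. Stopping the martingale $\Xi$ just before (3) would be violated gives
$$\mathbb E[(\operatorname{tr}\Xi)^21_{\mathcal E}]\le\alpha n^2,\qquad \mathbb E[\|\Xi\|_F^21_{\mathcal E}]\le\alpha n^3 .$$
Fix $L$. Call the data *good* if $\mathcal E$ holds and the conditional means of $(\operatorname{tr}\Xi)^2$ and $\|\Xi\|_F^2$ are at most $Ln^2$ and $Ln^3$. Good data have probability at least $1-2\alpha/L-o(1)$.

Take any sequence of good data, and let all expectations below be conditional on it. Since $L$ is arbitrary, Lemma 1 reduces the theorem to
$$\liminf\tfrac12\mathbb E\|Q-Q'\|\ge\psi\big(2/(4\alpha+1)\big).$$
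From $\operatorname{tr}P\le\operatorname{tr}S+\sqrt n\|\Xi\|_F$ we get $\operatorname{tr}P=O(n^2)$. So every subsequence has a further subsequence to which Lemma 3 applies, with some $\nu$ and $s$. By (5) and Lemma 3(a), the lower limit along it is at least $\psi(s)$. It suffices to show that $s<1/2$ implies $s\ge2/(4\alpha+1)$.

Suppose $s<1/2$, and let $\Pi$ project onto the eigenvalues of $H$ in $[0,3/4]$. By Lemma 3(b), $\mathbb E\operatorname{rank}(I-\Pi)=o(n)$. We have
$$\operatorname{tr}(\Pi QP)\le\operatorname{tr}S+|\operatorname{tr}\Xi|+\sqrt{\operatorname{rank}(I-\Pi)}\,\|\Xi\|_F .$$
The symmetric part of $\Pi Q$ is $\Pi(I-2H)$, so the Cauchy–Schwarz inequality gives
$$\mathbb E\operatorname{tr}(P\Pi)-2\,\mathbb E\operatorname{tr}(P\Pi H)\le(\alpha+o(1))n^2.\tag{8}$$

For the first term, use $\operatorname{tr}(P\Pi)\ge\operatorname{tr}\min(P,Cn)-Cn\operatorname{rank}(I-\Pi)$ and let $C\to\infty$ after $n$. With Jensen's inequality, this yields
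$$\liminf n^{-2}\,\mathbb E\operatorname{tr}(P\Pi)\ge\int t\,d\nu\ge\frac1{2s}.$$

For the second term, apply Lemma 2 with $W=I$, $\Phi=1$ and $G(x)=x-x^k$. All divided differences of $G$ on $[0,1]$ are at most one, so
$$\mathbb E\operatorname{tr}(PG(H))\le n^2/8+O_k(n).$$
Also $G(H)\succeq(1-(3/4)^{k-1})\Pi H$. Letting $k\to\infty$ gives $\limsup n^{-2}\,\mathbb E\operatorname{tr}(P\Pi H)\le1/8$.

Now (8) yields $\frac1{2s}-\frac14\le\alpha$, which is the required bound. ∎

### C. Proof of Theorem 2

For fixed $n$, Assumption 1 gives the conditional variance and Lindeberg conditions of the martingale central limit theorem [17, Cor. 3.1]. Along every sequence $\Delta\in\mathcal B$,
$$\frac{\epsilon}{n\sigma^2}\sum_kw_kz_k'\Rightarrow Z\Gamma^{1/2}.\tag{9}$$
Put $D=(V'\Gamma V)^{1/2}$. By compactness of $\mathrm O(n)$ and rotation invariance of $Z$, we get $O'M\Rightarrow n(D+Z)D$ along every sequence $\Delta=\epsilon OV'$. The polar factor is continuous at invertible matrices. Hence $Q=O'U$ converges in law, uniformly in $O$, to the matrix $Q$ of Lemma 4.

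Suppose $\beta\le3/4$, and put $s=1-\sqrt{1-\beta}\le1/2$. Lemmas 1 and 4, with (5), give the lower bound $\psi(s)$, which is the stated expression.

The estimator (4) is $\epsilon aUV'$ with $a=1-2s$. Its squared normalized error is
$$\|aQ-I\|^2=(1-a)^2+4a\|H\|\to4s(1-s).$$
The loss is bounded, so the risk converges to $\psi(s)$.

If $\beta>3/4$, give the learner $\lceil(4\beta/3-1)N\rceil$ further transitions with independent $\mathcal N(0,\Sigma)$ regressors. This cannot increase the minimax risk. The enlarged experiment satisfies Assumption 1 with $\beta=3/4$, so its risk tends to one. ∎

### D. Proof of Theorem 3

By compactness, assume $\Delta/\epsilon\to X$ as $N\to\infty$. From (1) and (9),
$$\tilde\Delta_0/\epsilon\Rightarrow Y=X+Z\Gamma^{-1/2},\qquad \sup_\kappa\frac1\epsilon\Big\|\tilde\Delta_\kappa-\frac{\tilde\Delta_0}{1+\kappa}\Big\|\to0\ \text{ in probability}.\tag{10}$$
It therefore suffices to work with $Y$.

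*Part (a).* Take $X=V'$. Then $YV$ has the law of $I+ZB$, where $B^2=V'\Gamma^{-1}V\succeq(V'\Gamma V)^{-1}$. Let $b_i$ be the eigenvalues of $B$. In its eigenbasis, the symmetric part of $ZB$ has independent entries on and above the diagonal, with off-diagonal variances $(b_i^2+b_j^2)/(4n)$.

Pass to a subsequence on which the distribution of the $b_i$ converges. The spectral distribution of this symmetric part then has a symmetric limit. Its $2k$-th moment is the sum, over rooted plane trees with $k$ edges, of their homomorphism densities in the limiting kernel $(b_i^2+b_j^2)/4$ [18]. By Sidorenko's inequality for trees [19], each density is at least the $k$-th power of the mean of the kernel. That mean is at least $\beta/2$, and there are $4^{k-o(k)}$ trees. So the support of the limit extends at least to $\pm\sqrt{2\beta}$.

For $\beta\ge1/2$, there is thus w.h.p. a unit vector $v$ with $v'YVv\le o(1)$. For all $a\in[0,1]$ simultaneously,
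$$\|X-aY\|\ge v'(I-aYV)v\ge1-o(1).$$

*A reduction for (b) and (c).* Now $Y=X+\alpha^{-1/2}Z$. Both estimators have the form $aF$ with $F=Y-bYY'Y$, where $b=0$ in (b). By orthogonal equivariance, assume $X=[\Lambda\ \ 0]$ with $\Lambda$ diagonal and $0\preceq\Lambda\preceq I$. Let $Y_1$ and $F_1$ be the first $n$ columns of $Y$ and $F$. Below, constants $C$ depend only on $K$, and all events hold w.h.p. uniformly in $\Lambda$. In particular, $\|Y\|\le C$.

It suffices to find $\eta,c_0>0$ such that
$$v'F_1v\ge c_0\quad\text{for every unit } v\text{ with }\|(I-\Lambda)v\|\le\eta.\tag{11}$$
Indeed, after decreasing $\eta$, these $v$ satisfy $v'F_1\Lambda v\ge c_0/2$. All other unit vectors satisfy $\|\Lambda v\|^2\le1-\eta^2$. Therefore
$$\|(X-aF)'v\|^2=\|\Lambda v\|^2-2a\,v'F_1\Lambda v+a^2\|F'v\|^2$$
is at most $\max(1-ac_0+Ca^2,\ 1-\eta^2+Ca)$, which is below one for small $a$.

*Part (b).* The symmetric part of the square noise block has norm $\sqrt{2/\alpha}+o(1)$. Thus $v'Y_1v\ge1-\eta-\sqrt{2/\alpha}-o(1)$, and (11) holds for $\alpha>2$.

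*Part (c).* A small change in $\alpha$ changes $F$ by a small amount in norm, so it suffices to prove (11) at $\alpha=2$. Write
$$Y=[\Lambda+Z_s+Z_a\ \ \ Z_2],$$
where $Z_s$ is symmetric, $Z_a$ is antisymmetric, and the three noise matrices are independent. The off-diagonal entries of $Z_s$ and $Z_a$ have variance $1/(4n)$. So $\|Z_s\|\to1$, and the spectrum of $Z_s$ follows the semicircle law on $[-1,1]$.

We claim that, for a small constant $\zeta>0$, every unit vector $v$ satisfies
$$\|(I-\Lambda)v\|\le\zeta^2\ \text{ and }\ v'Y_1v\le\zeta^2\quad\Longrightarrow\quad v'YY'Y_1v\le-\tfrac18.\tag{12}$$

Suppose first that at most $0.9n$ diagonal entries of $\Lambda$ are at least $0.9$. The corresponding principal submatrix of $Z_s$ has norm at most $0.95$. If $\|(I-\Lambda)v\|\le\zeta^2$, then $v$ has norm at most $10\zeta^2$ on the other coordinates. Hence $v'Y_1v\ge0.05-C\zeta^2>\zeta^2$, and (12) is vacuous.

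Otherwise, $T=\Lambda+Z_s$ has $\tau(T)\ge0.8$. A vector $v$ as in (12) has $v'(I+Z_s)v\le2\zeta^2$. Since $I+Z_s\succeq-o(1)I$, both $\|(I+Z_s)v\|$ and $\|Tv\|$ are at most $C\zeta$. Using $v'Z_a^3v=0$, we obtain
$$v'YY'Y_1v=v'(Z_aTZ_a+Z_2Z_2'Z_a)v+O(\zeta).\tag{13}$$
Moreover, $v$ is within $C\sqrt\zeta$ of the span $\mathcal S$ of the eigenvectors of $I+Z_s$ with eigenvalues at most $\sqrt\zeta$. This subspace depends only on $Z_s$, and $\dim\mathcal S\le\sqrt\zeta\,n$.

Condition on $Z_s$ and $Z_2$. For a fixed unit vector $u$, we have $Z_au\sim\mathcal N(0,(I-uu')/(4n))$. By the Hanson–Wright and Gaussian tail bounds [20], the quadratic form in (13), evaluated at $u$, is within $t+O(1/n)$ of $-\tau(T)/4$ with probability at least $1-4e^{-nt^2/C}$, for $t\le1$. A $\frac14$-net of the unit sphere of $\mathcal S$ has at most $9^{\sqrt\zeta n}$ points, so the deviation is at most $C\zeta^{1/4}$ on that whole sphere. Thus (13) is at most $-0.2+C\zeta^{1/4}$, which proves (12).

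Finally, let $\|(I-\Lambda)v\|\le\eta\le\zeta^2$, so that $v'Y_1v\ge-\eta-o(1)$. Splitting according to whether $v'Y_1v>\zeta^2$ gives
$$v'F_1v\ge\min\big(\zeta^2-Cb,\ b/8-\eta-o(1)\big).$$
Choosing first $b$ and then $\eta$ small proves (11). ∎

### E. Auxiliary Results

**Lemma 5** ([21, Ch. 5], [22, Sec. 4.2]). *Let $D$ be a deterministic $n\times n$ positive definite matrix with $\|D\|$ and $\|D^{-1}\|$ bounded in $n$, and let $Z$ be square. Let $c$ be a circular element of variance one that is $*$-free from the $n\times n$ matrices, in a von Neumann algebra with a faithful trace extending $\tau$. For every fixed $*$-polynomial $\mathcal P$ and every $\eta>0$, w.h.p.,*
$$\big|\tau(\mathcal P(Z,D,D^{-1}))-\tau(\mathcal P(c,D,D^{-1}))\big|\le\eta,$$
$$\|\mathcal P(Z,D,D^{-1})\|\le\|\mathcal P(c,D,D^{-1})\|+\eta .$$

The cited results concern GOE and bounded deterministic matrices. This form follows by realizing $Z$ as a scaled off-diagonal block of a GOE matrix of size $2n$.

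**Lemma 6** (Haagerup and Larsen [23]). *In the setting of Lemma 5, for every $k\ge1$,*
$$\|(cD^{-1})^k\|\le(k+1)\|D^{-1}\|\,\tau(D^{-2})^{(k-1)/2}.$$

*Proof.* Realize $c=\ell_1+\ell_2^*$ with creation operators satisfying $\ell_i^*B\ell_j=\delta_{ij}\tau(B)$ for all matrices $B$ [24]. With $B=D^{-1}$,
$$(cB)^k=\sum_{j=0}^k(\ell_1B)^j(\ell_2^*B)^{k-j}.$$
The bound follows from $\|\ell_1\|=1$ and $\|B\ell_1\|=\|\ell_2^*B\|=\tau(B^2)^{1/2}\le\|B\|$. ∎
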